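\documentclass[12pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheoremstyle{ex}{}{}{}{}{\bfseries}{.}{.5em}{#1\thmnote{ #3}}
\theoremstyle{ex}
\newtheorem*{namedexample}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Leb}{Leb}
\numberwithin{equation}{section}

\begin{document}

\title{Weak Identification with Bounds:\\ Uniformly Valid Critical Values\\ That Cannot Be Lowered}
\author{Claude}
\date{Autonomous unpublished manuscript}
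\maketitle

\begin{abstract}
\cite{Cox} gives a uniformly valid quasi-likelihood ratio test for minimum distance models with weak identification and bounds. That test needs a special parameterization and a single rate of identification, and it is conservative. This paper constructs a critical value that is uniformly valid for every link function, every set of bounds, and every hypothesis. In every nondegenerate local limit experiment, the test attains its nominal size and its rejection region cannot be enlarged. At regular points, it reduces to the chi-squared test with no pretest. One version rejects whenever Cox's test does and has strictly higher local power at regular points. In models with a full-dimensional reduced form, including Cox's factor model, another version is admissible in the limit at every strength of identification.
\end{abstract}

\section{Introduction}

Bounds on structural parameters matter most when the parameters are poorly identified, and that is also when they are hardest to use. The null distribution of the quasi-likelihood ratio (QLR) statistic then depends on the strength of identification and on the distance to the bounds. Neither can be estimated accurately enough to be plugged in.

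The main result of \cite{Cox}, his Theorem 3, shows that a robust QLR (RQLR) test has asymptotic size at most $\alpha$ in this situation. It requires a link function of the form $(\pi,\beta)\mapsto(\pi,\tau(\pi,\beta))$, one rate of identification for all of $\beta$, Lipschitz cross-sections of the parameter space, and a hypothesis that restricts $\pi$ and $\beta$ separately. The critical value combines Bonferroni corrections with a pretest for identification.

This paper strengthens that theorem in three ways. The critical value is obtained by solving one fixed-point equation, which depends on the model only through the sets of reduced-form values allowed by the model and by the null.

\textbf{Contribution (1) Validity.}
The only assumption on the model is that the reduced-form estimator is uniformly asymptotically normal, with a nonsingular and consistently estimated variance. Theorem \ref{T1} bounds the size in finite samples, with constants that do not depend on the link function, the bounds, or the hypothesis. For sample moments, the excess size is $O(n^{-1/2})$ up to logarithms. The test detects violations of the null, including violations of the bounds, at the best possible rate.

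\textbf{Contribution (2) No Conservativeness.}
Theorem \ref{T2} shows that, unless the QLR statistic degenerates at zero, every null point lies within a bounded number of standard errors of a null point with limiting rejection probability exactly $\alpha$. As a result, no valid test has an asymptotically larger rejection region along any local sequence. The critical value converges to the $1-\alpha$ chi-squared quantile at interior points under strong or semi-strong identification. The construction can also be started from an existing test. Started from the RQLR test, it yields a valid test that rejects whenever the RQLR test rejects and has strictly higher local power at strongly identified interior points.

\textbf{Contribution (3) Admissibility.}
When the model is full-dimensional in the reduced form, the same equation can be applied to an integrated likelihood ratio. Theorem \ref{T3} shows that the limit test is then admissible: a valid competitor cannot gain power at one local alternative without losing it at another. This covers the one-factor model in \cite{Cox} at all strengths of identification and all distances to the bounds.

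\textbf{Related Literature.}
Validity without identification conditions is available from projection, at a cost in power. It can also be obtained by maximizing a quantile over a first-stage set, as in \cite{BergerBoos} and \cite{Dufour}. \cite{AndrewsCheng} and \cite{McCloskey} develop the least favorable and size-corrected critical values on which the RQLR test builds. Their corrections are computed from a list of limit distributions derived for the model at hand.

Sharper methods restrict the geometry. The conditional tests of \cite{AMa} and \cite{Tuvaandorj} are similar, and the latter paper obtains optimality among similar tests, but the nuisance parameters must be regular under the null. This excludes a binding bound on them. \cite{AMb} use a bound on curvature, and \cite{BeiNavjeevan} treat restrictions with a vanishing gradient. \cite{Fry} allows general constraints, under rate conditions that can fail when weak identification meets the boundary.

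The closest ideas come from the literature on numerically constructed tests. \cite{MoreiraMourao} use a combination of null likelihoods as a critical value function. \cite{EMW} compute approximately least favorable mixtures for a given limit problem. They impose a switch to the standard test in the standard part of the parameter space, as do \cite{KMS}. The mixture form used below is taken from this literature. The new step is a mixture that is stable under estimation of the variance, calibrates all limit experiments at once, and provably reduces to the standard test without a switch. We know of no earlier test with these properties for arbitrary null and model sets. The comparison with other tests follows \cite{Muller}.

\textbf{Outline.}
Section 2 gives the setting. Section 3 studies the fixed-point equation in a Gaussian problem. Section 4 defines the tests and states the theorems. Section 5 concludes, and the Appendix contains the proofs.

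\textbf{Notation.}
$Z$ is a standard normal vector, $\varphi$ is its density, and $*$ is convolution. Thus a test $T:\R^k\to[0,1]$ has power $\varphi*T(m)=\E T(m+Z)$ at $m$. We write $d_A$ for Euclidean distance to a set $A$, $U(x,t)$ for an open ball, and $\|\cdot\|$ for the operator norm. Densities are identified with their measures. A measure $\nu$ is \emph{translation bounded} if $\sup_x\nu(U(x,1))<\infty$. The distance $d_{BL}(X,Z)$ is the supremum of $|\E g(X)-\E g(Z)|$ over 1-Lipschitz $g$ with $|g|\le1$.

\section{A Class of Minimum Distance Models}

Let $\Theta$ be the structural parameter space with all bounds imposed, and let $\delta:\Theta\to\R^k$ be the link function. We test $H_0:\theta\in\Theta_0$ at level $\alpha\in(0,1)$, where $\Theta_0\subseteq\Theta$ is nonempty. These three objects are otherwise arbitrary. Put
\[
M=\delta(\Theta),\qquad M_0=\delta(\Theta_0).
\]
Each distribution $P_\gamma$, $\gamma\in\Gamma$, has a reduced-form value $\delta_\gamma\in M$ and an asymptotic variance $V_\gamma$. The null distributions are indexed by $\Gamma_0=\{\gamma:\delta_\gamma\in M_0\}$. Given an estimator $\hat\delta$ and a positive definite $\hat V$, let
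\[
QLR_n=\inf_{x\in M_0}n(\hat\delta-x)'\hat V^{-1}(\hat\delta-x)-\inf_{x\in M}n(\hat\delta-x)'\hat V^{-1}(\hat\delta-x).
\]
For a random vector $X$ and a random positive definite matrix $S$, define
\[
\err_n(X,S;\delta,V)=d_{BL}\big(\sqrt nV^{-1/2}(X-\delta),Z\big)+\E\min\{1,\|S-V\|\}.
\]

\begin{assumption}\label{A1}
There are $\lambda\in(0,1]$ and numbers $r_n\ge n^{-1/2}$ with $r_n\to0$ such that, for all $\gamma\in\Gamma$ and all $n$, the eigenvalues of $V_\gamma$ lie in $[\lambda,1/\lambda]$ and $\err_n(\hat\delta,\hat V;\delta_\gamma,V_\gamma)\le r_n$ under $P_\gamma$.
\end{assumption}

\textbf{Remarks:}
\textbf{2.1.} Some $r_n\to0$ exists whenever asymptotic normality and consistency of $\hat V$ hold along all sequences in $\Gamma$. For means of i.i.d.\ vectors with uniformly bounded fourth moments, the Wasserstein distance to normality is $O(n^{-1/2})$ \citep{Bonis}, and so $r_n=O(n^{-1/2})$.

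\textbf{2.2.} The criterion is quadratic and optimally weighted, as in the implementations that \cite{Cox} recommends for his Examples 1 and 2. His theory also allows other criteria, which are not considered here.
\qed

\begin{namedexample}[1: Factor Model]
In the one-factor model of \cite{Cox}, the reduced form consists of three variances, $\omega_1,\omega_2,\omega_3$, and three covariances, $\rho_2,\rho_3,\tau$. The factor variance $\beta$ satisfies
\begin{equation}\label{factor}
\tau=\rho_2\rho_3/\beta,\qquad \rho_2^2/\omega_2\le\beta\le\omega_1.
\end{equation}
Cox maintains $\rho_2\ne0$, so that identification fails in one direction only. Assumption \ref{A1} lets $\rho_2$ and $\rho_3$ vanish together at unrelated rates. It also covers any fixed number of weak factors, and hypotheses such as $\beta/\omega_1=1/2$, with no change of parameters.
\qed
\end{namedexample}

\section{Gaussian Limit Theory}

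Let $A\subseteq B\subseteq\R^k$ be nonempty and closed. This section considers testing $m\in A$ against $m\in B\setminus A$ from one draw of $N(m,I_k)$.

\subsection{A Fixed-Point Equation}

Fix $\eta\in(0,\alpha/2]$ and put $\varepsilon=\eta^{k+2}$. For $t\ge0$, let
\[
\Lambda_\eta(y,t)=2\log\left(1+\frac{t}{\eta+e^{-d_A(y)^2/2}}\right),
\]
and let $\Lambda_0$ be the same expression with $\eta=0$. The test statistic $f$ is either the QLR statistic or an integrated likelihood ratio (ILR):
\[
f^Q(y)=d_A(y)^2-d_B(y)^2,\qquad f^I(y)=\Lambda_\eta\big(y,\varphi*\one_B(y)\big).
\]
A continuous function $\psi:\R^k\to[0,1]$ represents an initial test whose rejections are to be kept. The leading case is $\psi=0$. Define
\[
F(y,t)=\max\Big\{\psi(y),\ \min\big\{1,\ \eta^{-1}(f(y)-\Lambda_\eta(y,t))_+\big\}\Big\}.
\]
A density $\nu\ge0$ determines a critical value function, a smoothed test, and a power function:
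\[
c_\nu(y)=\Lambda_\eta(y,\varphi*\nu(y)),\qquad T_\nu(y)=F(y,\varphi*\nu(y)),\qquad \Pi_\nu=\varphi*T_\nu.
\]
We choose $\nu$ to solve
\begin{equation}\label{FP}
\varepsilon\,\nu(m)=\big(\Pi_\nu(m)-\alpha+\eta-d_A(m)\big)_+,\qquad m\in\R^k.
\end{equation}
The equation puts mass near null points where the rejection probability exceeds $\alpha-\eta$. This mass raises the critical value nearby.

Let $\|g\|_\chi^2=\int g^2\chi$, where $\chi(m)=e^{-\kappa|m|}$ and $\kappa=\kappa_0\eta^{k+4}$. The constant $\kappa_0\in(0,1]$ depends only on $k$ and is fixed in the proof of the next lemma.

\begin{lemma}\label{L1}
\begin{enumerate}[label=(\alph*)]
\item Equation \eqref{FP} has exactly one solution, and $0\le\nu\le1/\varepsilon$.
\item Let $\tilde\nu$ solve a second problem with the same $\alpha$ and $\eta$, and with $(\tilde A,\tilde F)$ in place of $(A,F)$. Put $\Delta=|d_A-d_{\tilde A}|+\sup_t|F(\cdot,t)-\tilde F(\cdot,t)|$. Then, for a constant $C$ depending only on $k$,
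\[
|\varphi*\nu(y)-\varphi*\tilde\nu(y)|\le C\varepsilon^{-1}e^{\kappa|y|/2}\|\Delta\|_\chi .
\]
\end{enumerate}
\end{lemma}

Write $c$, $T$, and $\Pi$ for the functions determined by the solution, and let $b=\varphi*\psi$. The next lemma controls the size and gives a bound on $\nu$ that does not deteriorate as $\eta\to0$.

\begin{lemma}\label{L2}
For each $\xi\in(0,1)$ there is $N(\xi)$, depending only on $\xi$ and $k$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\eta\le1/N(\xi)$, then $\Pi(m)\le\max\{\alpha,b(m)+\xi\}$ for all $m\in A$.
\item If $\eta\le\xi$ and $b\le\alpha-2\xi$ on $A\cap U(x,2)$, then $\nu(U(x,1))\le N(\xi)$.
\end{enumerate}
\end{lemma}

\subsection{Ties and Rigidity}

As $\eta\to0$, the densities converge along subsequences to measures on $A$. Two facts about the resulting tests are needed. The first is that the statistic and the critical value do not tie.

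\begin{lemma}\label{L3}
Let $\nu$ be translation bounded and $t\ge0$, and suppose $\nu\ne0$ or $t>0$. Then $\{y:f^Q(y)=t+\Lambda_0(y,\varphi*\nu(y))\}$ has Lebesgue measure zero.
\end{lemma}

The second is a Liouville-type theorem. It is the source of both efficiency and admissibility.

\begin{lemma}\label{L4}
Let $E\subseteq\R^a$, $a\ge1$, be nonempty and closed. Let $w\ge0$ be a bounded measurable function that vanishes off $E$ and satisfies $\int_{U(m,t)}w\ge c_0t^a$ for some $c_0>0$, all $m\in E$, and all $t\in(0,1]$. Let $\nu$ be a translation bounded measure on $E$. Suppose a bounded measurable function $D$ satisfies
\[
\varphi*D\ge0\text{ on }E,\qquad \varphi*D=0\text{ on }\supp\nu,\qquad D\cdot(\varphi*\nu-\varphi*w)\ge0\text{ a.e.}
\]
Then $D=0$ almost everywhere.
\end{lemma}

\textbf{Remarks:}
\textbf{3.1.} With $\nu=0$, Lemma \ref{L3} says that a Gaussian QLR statistic can have an atom only at zero. The continuity condition in Assumption 11 of \cite{Cox} is therefore automatic when the quantile is positive.

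\textbf{3.2.} If $w$ and $\nu$ had finite mass, Lemma \ref{L4} would follow from the usual Neyman--Pearson argument. For infinite mass, the proof tapers the measures, as in \cite{Blyth}. In estimation problems, tapering a flat prior fails in three or more dimensions. Here the sign of $\varphi*D$ controls the tapering error in every dimension.
\qed

\section{Identification-Robust Inference}

\subsection{The Test and Its Validity}

Let $p=(k+4)^2$. Throughout, $\eta_n\in(0,\alpha/2]$ satisfies
\begin{equation}\label{tuning}
\eta_n\to0,\qquad r_n=o(\eta_n^{p+1}).
\end{equation}
If $r_n$ is polynomially small, one can take $\eta_n=\alpha/(2\log n)$ for $n\ge3$.

Let $\cR_n$ be a Borel set of pairs $(x,S)$, the rejection region of an initial test based on $(\hat\delta,\hat V)$. The choice $\cR_n=\emptyset$ is always available. Define
\[
\Psi_n(x,S)=\Big(1-\eta_n^{-1}\inf_{(x',S')\in\cR_n}\big\{\sqrt n|x-x'|+\|S-S'\|\big\}\Big)_+,
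\]
with $\Psi_n=0$ if $\cR_n=\emptyset$. At a data value $(x,S)$, proceed as follows.
\begin{enumerate}[leftmargin=4.5em]
\item[Step 1:] Choose an origin $\delta^\circ$ and use the coordinates $y=\sqrt nS^{-1/2}(x-\delta^\circ)$. Let $A$ and $B$ be the closures of $M_0$ and $M$ in these coordinates, and let $\psi$ be $\Psi_n(\cdot,S)$ in these coordinates.
\item[Step 2:] Solve \eqref{FP} with $\eta=\eta_n$. The proof of Lemma \ref{L1} gives a convergent iteration.
\item[Step 3:] Set $LR_n(x,S)=f(y)$ and $CV_n(x,S)=c(y)+\eta_n$.
\end{enumerate}
By uniqueness, the result does not depend on $\delta^\circ$. Reject $H_0$ when $(\hat\delta,\hat V)$ lies in
\[
\cR_n^+=\cR_n\cup\{LR_n>CV_n\}.
\]
The test is not randomized. We call it the fixed-point QLR (FQLR) test when $f=f^Q$, in which case $LR_n(\hat\delta,\hat V)=QLR_n$. We call it the FILR test when $f=f^I$. Write $\widehat{CV}=CV_n(\hat\delta,\hat V)$, and abbreviate $P_\gamma((\hat\delta,\hat V)\in\cR)$ to $P_\gamma(\cR)$.

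Say that $\cR_n$ has \emph{level $\alpha_0$ at $(\delta_n,V_n)$} if $\limsup_nP((X_n,S_n)\in\cR_n)\le\alpha_0$ for all random pairs with $\err_n(X_n,S_n;\delta_n,V_n)\to0$.

\begin{assumption}\label{A2}
$\cR_n$ has level $\alpha$ at $(\delta_{\gamma_n},V_{\gamma_n})$ for every sequence $\gamma_n\in\Gamma_0$.
\end{assumption}

\begin{theorem}\label{T1}
Suppose Assumption \ref{A1} holds.
\begin{enumerate}[label=(\alph*)]
\item Let $\cR_n=\emptyset$. There are $\eta_0=\eta_0(k,\alpha)>0$ and $C=C(k,\lambda)$ such that, for either statistic and whenever $\eta_n\le\eta_0$,
\[
\sup_{\gamma\in\Gamma_0}P_\gamma(\cR_n^+)\le\alpha+C\eta_n^{-p}r_n+Ce^{-1/(4\eta_n^2)}.
\]
\item Under Assumption \ref{A2}, for either statistic, $\limsup_n\sup_{\gamma\in\Gamma_0}P_\gamma(\cR_n^+)\le\alpha$.
\item Let $\cR_n=\emptyset$. If $\gamma_n\in\Gamma$ and $\sqrt n\,d_{M_0}(\delta_{\gamma_n})\to\infty$, then the FQLR test satisfies $P_{\gamma_n}(\cR_n^+)\to1$.
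\end{enumerate}
\end{theorem}

\textbf{Remarks:}
\textbf{4.1.} Part (a) gives the conclusion of Theorem 3 in \cite{Cox} with no counterpart of his Assumptions 1, 4, 5, or 10--16. If $r_n=O(n^{-1/2})$ and $\eta_n=\alpha/(2\log n)$, the size is at most $\alpha+O(n^{-1/2}\log^pn)$.

\textbf{4.2.} As implemented in Cox's Examples 1 and 2, with exact quantiles, the RQLR test is a function of $(\hat\delta,\hat V)$, and the data enter its justification through asymptotic normality of $\hat\delta$ and consistency of $\hat V$. Whenever the hypotheses of his Theorem 3 are verified from these two facts, that theorem gives Assumption \ref{A2}. Part (b) then provides a valid test whose rejection region contains that of the RQLR test for every $n$.
\qed

\subsection{Exactness, Minimality, and Efficiency}

A \emph{local sequence} consists of $\gamma_n\in\Gamma$ and $\delta_n^\circ\in M_0$ with two properties. First, with $V_n=V_{\gamma_n}$,
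\[
h_n=\sqrt nV_n^{-1/2}(\delta_{\gamma_n}-\delta_n^\circ)\to h.
\]
Second, the closures $A_n$ and $B_n$ of $\sqrt nV_n^{-1/2}(M_0-\delta_n^\circ)$ and $\sqrt nV_n^{-1/2}(M-\delta_n^\circ)$ have Kuratowski limits $A$ and $B$. Equivalently, $d_{A_n}\to d_A$ and $d_{B_n}\to d_B$ locally uniformly. Note that $0\in A\subseteq B$ and
\[
Y_n:=\sqrt nV_n^{-1/2}(\hat\delta-\delta_n^\circ)\to_dY\sim N(h,I_k).
\]
By the Arzel\`a--Ascoli theorem, every sequence with $\sqrt n\,d_{M_0}(\delta_{\gamma_n})$ bounded has a local subsequence. Local sequences thus cover the null and all alternatives not handled by Theorem \ref{T1}(c), at any mixture of identification strengths.

Along a local sequence, regions $\cR_n'$ \emph{converge to a test $T'$} if
\[
\E\big[\one_{\cR_n'}(\hat\delta,\hat V)\,g(Y_n)\big]\to\E[T'(Y)g(Y)]
\]
for all bounded continuous $g$. They are \emph{locally valid} if $\limsup_nP((X_n,S_n)\in\cR_n')\le\alpha$ whenever $\err_n(X_n,S_n;\delta_n',V_n)=o(\eta_n^p)$ for some $\delta_n'\in M_0$ with $\sqrt n(\delta_n'-\delta_n^\circ)$ bounded. This is weaker than having level $\alpha$ at all such $(\delta_n',V_n)$. The proof of Theorem \ref{T1}(a) shows that the tests considered there are locally valid. The following lemma is a version of the argument in \cite{Muller}.

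\begin{lemma}\label{L5}
Under Assumption \ref{A1}, every subsequence of a locally valid sequence of regions has a further subsequence that converges to a test $T'$ with $\varphi*T'\le\alpha$ on $A$.
\end{lemma}

The next assumption says that the initial test is conservative near the given sequence and has a negligible boundary. It holds with $\alpha_0=0$ when $\cR_n=\emptyset$.

\begin{assumption}\label{A3}
For the given local sequence:
\begin{enumerate}[label=(\alph*)]
\item There is $\alpha_0<\alpha$ such that $\cR_n$ has level $\alpha_0$ at $(\delta_n',V_n)$ whenever $\delta_n'\in M_0$ and $\delta_n'-\delta_n^\circ\to0$.
\item $\Psi_n(\hat\delta,\hat V)-\one_{\cR_n}(\hat\delta,\hat V)\to_p0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{T2}
Consider the FQLR test along a local sequence, under Assumptions \ref{A1} and \ref{A3}(a). For every subsequence there are a further subsequence and a translation bounded measure $\nu$ on $A$ such that the following hold, with $f=d_A^2-d_B^2$ and $c=\Lambda_0(\cdot,\varphi*\nu)$.
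\begin{enumerate}[label=(\alph*)]
\item $(QLR_n,\widehat{CV})\to_d(f(Y),c(Y))$.
\item If $P(f(Z)>t)\ge\alpha+t$ for some $t>0$, then $\supp\nu$ meets $U(0,L)$, where $L$ depends only on $k$, $t$, and $\alpha-\alpha_0$.
\item Suppose $\nu\ne0$ and Assumption \ref{A3}(b) holds. Then $\cR_n^+$ converges to a test $T$ with
\[
\varphi*T\le\alpha\text{ on }A,\qquad \varphi*T=\alpha\text{ on }\supp\nu.
\]
Moreover, for all locally valid regions $\cR_n'$,
\[
P_{\gamma_n}(\cR_n^+\setminus\cR_n')\to0\quad\text{implies}\quad P_{\gamma_n}(\cR_n'\setminus\cR_n^+)\to0.
\]
\item Suppose $A$ is a linear subspace, $B+A=B$, and the equation $P(f(Z)>q)=\alpha$ has a unique solution $q$, which is positive. If an initial test is used, suppose also that there is $q'>q$ such that
\[
P\big((X_n,S_n)\in\cR_n,\ LR_n(X_n,S_n)\le q'\big)\to0
\]
whenever $\err_n(X_n,S_n;\delta_n^\circ,V_n)\to0$. Then $c\equiv q$. Hence $\widehat{CV}\to_pq$ along the whole sequence.
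\end{enumerate}
\end{theorem}

\textbf{Remarks:}
\textbf{4.3.} Let $\cR_n=\emptyset$. Along each convergent subsequence, either $\nu=0$ and the critical value tends to zero, or lowering the critical value enough to change the decision with nonvanishing probability destroys local validity. The first case can arise only if $P(f(Z)>0)\le\alpha$. The measure $\nu$ depends only on $(\delta_n^\circ,V_n)$, and not on $h$. Parts (b) and (c) therefore locate a point of exact size near each null sequence, which is more than exactness of the overall size.

\textbf{4.4.} One cannot in general ask for rejection probability $\alpha$ on all of $A$. At a binding bound, $A$ may be half of a subspace. Power functions are analytic, so a test that is similar on $A$ has power $\alpha$ on the other half, where the bound is violated.

\textbf{4.5.} Suppose Cox's Assumptions 1, 4, and either 5(S) or 5(SS) hold along $\theta_n\to\theta_*$, where $\theta_*$ is interior. Suppose his $d_r$ restrictions are continuously differentiable with a derivative of full rank. In his notation, $\sqrt n(\delta(\theta)-\delta(\theta_n))$ stays bounded only if $v=(\sqrt n(\pi-\pi_n),\sqrt n(\beta-\beta_n)/a_n)$ does, and it then equals $D_*v+o(1)$ with $D_*$ injective. So $A$ and $B$ are subspaces whose dimensions differ by $d_r$, and part (d) gives $\widehat{CV}\to_p\chi^2_{d_r,1-\alpha}$ when $\cR_n=\emptyset$. This holds however slowly $\sqrt n/a_n$ diverges.

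\textbf{4.6.} Now start from the RQLR test, as in Remark 4.2. Along sequences converging to a strongly identified interior point, its critical value tends to $\chi^2_{d_r,1-\alpha_S}$, where $\alpha_S<\alpha$ under the recommended tuning \citep[Section 4.2 and Remark 4.19]{Cox}. Assumption \ref{A3}(a) holds with $\alpha_0=\alpha_S$, and part (d) applies with any $q'$ strictly between the two quantiles. Thus $\cR_n^+$ recovers the whole Bonferroni loss and has strictly higher local power there. The RQLR test is therefore asymptotically inadmissible.

\textbf{4.7.} By Lemma \ref{L5}, no locally valid test has power tending to one along a local sequence. The separation rate in Theorem \ref{T1}(c) is thus optimal.
\qed

\subsection{Admissibility}

Theorem \ref{T2}(c) compares nested rejection regions. For full-dimensional models, the FILR test can be compared with all valid tests. Let $\bar M$ be the closure of $M$.

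\begin{assumption}\label{A4}
For the given local sequence:
\begin{enumerate}[label=(\alph*)]
\item There are $c_0,t_0>0$ such that $\Leb(\bar M\cap U(x,t))\ge c_0t^k$ for all $t\in(0,t_0]$, all $x\in\bar M\cap U(\delta_n^\circ,t_0)$, and all large $n$.
\item $A$ has Lebesgue measure zero.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{T3}
Consider the FILR test with $\cR_n=\emptyset$ along a local sequence, under Assumptions \ref{A1} and \ref{A4}. Every subsequence has a further subsequence along which $\cR_n^+$ converges to a test $T$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\max_{m\in A}\varphi*T(m)=\alpha$.
\item If a test $T'$ has $\varphi*T'\le\alpha$ on $A$ and $\varphi*T'\ge\varphi*T$ on $B\setminus A$, then $T'=T$ almost everywhere.
\item If $\delta_n^\circ$ converges to an interior point of $M$ and $A$ is a linear subspace, then $T=\one\{d_A^2>\chi^2_{k-\dim A,1-\alpha}\}$ almost everywhere.
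\end{enumerate}
\end{theorem}

By Lemma \ref{L5}, part (b) applies to every limit of a locally valid competitor.

\begin{namedexample}[1, Continued]
Let $\delta_n^\circ$ converge to a positive definite covariance matrix with $\rho_2\ne0$. Near this limit, the model \eqref{factor} is the set
\[
(\tau-\rho_2\rho_3/\omega_1)(\tau-\omega_2\rho_3/\rho_2)\le0.
\]
Since $\rho_2^2<\omega_1\omega_2$, the two factors can replace $(\rho_3,\tau)$ as smooth coordinates. In these coordinates, $M$ is the product of $\R^4$ and two opposite quadrants, so Assumption \ref{A4}(a) holds. Under $H_0:\beta=\beta_0$, the set $M_0$ lies in a smooth hypersurface. Hence $A$ lies in a hyperplane, and Assumption \ref{A4}(b) holds. Theorem \ref{T3} therefore applies under weak, semi-strong, and strong identification, whether or not a bound binds.
\qed
\end{namedexample}

\section{Conclusion}

Uniform validity under weak identification with bounds does not require a classification of parameters or sequences, and it does not require a conservative test. One equation gives a QLR critical value that is valid for arbitrary models and hypotheses, cannot be lowered in any local limit, and is efficient at regular points.

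Two questions remain. Admissibility in terms of power is proved only for full-dimensional models. Also, \eqref{FP} is an equation on $\R^k$ and the exponent $p$ is large. This paper reports no simulations and makes no claim about computational cost or accuracy in small samples.

\appendix
\section{Proofs}

Unless stated otherwise, $C$ denotes a constant that depends only on $k$ and $\lambda$ and may change from line to line. For any test $T$, the function $\varphi*T$ is $1/2$-Lipschitz, because its directional derivatives are bounded by $\E(Z_1)_+=(2\pi)^{-1/2}$. The Gaussian convolution of a difference of translation bounded measures is real analytic. It vanishes identically only if that difference is zero, because the Fourier transform of $\varphi$ has no zeros.

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Lemma \ref{L1}]
Any solution satisfies $0\le\nu\le1/\varepsilon$, and so lies in the closed cone of nonnegative elements of $L^2(\chi)$. On this cone, define
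\[
\cK\nu=\varepsilon\nu-(\Pi_\nu-\alpha+\eta-d_A).
\]
Equation \eqref{FP} is equivalent to
\begin{equation}\label{comp}
\nu\ge0,\qquad\cK\nu\ge0,\qquad\nu\,\cK\nu=0.
\end{equation}
For a kernel $g\ge0$, Minkowski's inequality gives
\begin{equation}\label{young}
\|g*\sigma\|_\chi\le\|\sigma\|_\chi\int g(z)e^{\kappa|z|/2}\,dz.
\end{equation}

Take $\nu_1,\nu_2$ in the cone, and put $\sigma=\nu_1-\nu_2$ and $D=T_{\nu_1}-T_{\nu_2}$. The function $F(y,\cdot)$ is nonincreasing and $2\eta^{-2}$-Lipschitz. Hence $D\cdot(\varphi*\sigma)\le0$ and $\|D\|_\chi\le C\eta^{-2}\|\sigma\|_\chi$. Also $|\chi(m)-\chi(y)|\le\kappa\chi(y)|m-y|e^{|m-y|}$. By Fubini's theorem and \eqref{young},
\begin{align*}
\langle\sigma,\varphi*D\rangle_\chi=\int D\,\varphi*(\chi\sigma)
&\le\int|D|\,\big|\varphi*(\chi\sigma)-\chi\,(\varphi*\sigma)\big|\\
&\le C\kappa\|D\|_\chi\|\sigma\|_\chi\le C\kappa_0\varepsilon\|\sigma\|_\chi^2,
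\end{align*}
where $C$ depends only on $k$. Fix $\kappa_0$ with $C\kappa_0\le1/2$. Then
\begin{equation}\label{mono}
\langle\cK\nu_1-\cK\nu_2,\sigma\rangle_\chi\ge\tfrac{\varepsilon}{2}\|\sigma\|_\chi^2,\qquad
\|\cK\nu_1-\cK\nu_2\|_\chi\le C\eta^{-2}\|\sigma\|_\chi.
\end{equation}
We now use the contraction argument of \cite{LionsStampacchia}. By \eqref{mono}, the map $\nu\mapsto(\nu-t\cK\nu)_+$ has squared Lipschitz constant at most $1-t\varepsilon+Ct^2\eta^{-4}$, which is less than one for small $t>0$. Its fixed points are the almost everywhere solutions of \eqref{comp}. The right side of \eqref{FP} then gives the unique version that solves the equation everywhere. This proves (a).

For (b), put $\sigma=\nu-\tilde\nu$. By \eqref{comp}, $\langle\cK\nu,\sigma\rangle_\chi\le0\le\langle\tilde\cK\tilde\nu,\sigma\rangle_\chi$. Since $|\tilde\cK\tilde\nu-\cK\tilde\nu|\le\varphi*\Delta+\Delta$,
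\[
\tfrac\varepsilon2\|\sigma\|_\chi^2\le\langle\cK\nu-\cK\tilde\nu,\sigma\rangle_\chi\le\langle\tilde\cK\tilde\nu-\cK\tilde\nu,\sigma\rangle_\chi\le C\|\Delta\|_\chi\|\sigma\|_\chi.
\]
Finally, $|\varphi*\sigma(y)|\le Ce^{\kappa|y|/2}\|\sigma\|_\chi$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Choose $R$ with $P(|Z|\ge R)\le\xi$. Both statistics satisfy $f\le d_A^2+2$, and $\Lambda_\eta(y,t)\ge2\log(1+t/2)$. Suppose $d_A(m)\le1$. On $U(m,R)$ we have $f\le(R+1)^2+2$ and
\[
\varphi*\nu\ge\nu(U(m,2))\min_{|z|\le R+2}\varphi(z).
\]
If $\nu(U(m,2))$ is large enough, then $c\ge f$ and $T=\psi$ on $U(m,R)$. So there is $N_0=N_0(k,\xi)$ such that
\begin{equation}\label{key}
d_A(m)\le1\ \text{ and }\ \nu(U(m,2))\ge N_0\quad\text{imply}\quad\Pi(m)\le b(m)+\xi.
\end{equation}

(a) Suppose $m\in A$ and $\Pi(m)>\alpha$. The right side of \eqref{FP} is $3/2$-Lipschitz, so it is at least $\eta/2$ on $U(m,\eta/3)$. Hence $\nu(U(m,2))\ge c_k\eta^{k+1}/\varepsilon=c_k/\eta$ for a constant $c_k>0$. Take $N(\xi)=\max\{N_0,N_0/c_k\}$ and apply \eqref{key}.

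(b) Suppose $\nu(U(x,1))>N(\xi)$, and pick $m\in U(x,1)$ with $\nu(m)>0$. Then $\Pi(m)>\alpha-\eta+d_A(m)$, so $d_A(m)<1$. A nearest point of $A$ lies in $U(x,2)$, which gives $b(m)\le\alpha-2\xi+d_A(m)$. Now \eqref{key} gives $\Pi(m)\le\alpha-\xi+d_A(m)$. This contradicts $\eta\le\xi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Write $f=f^Q$ and $c=t+\Lambda_0(\cdot,\varphi*\nu)>0$. For $x\in\R^k$, define
\begin{align*}
c_x(y)&=t+2\log\big(1+(\varphi*\nu)(y)\,e^{|y-x|^2/2}\big),\\
J_x(y)&=c_x(y)-(y-x)'\nabla c_x(y)+\tfrac14|\nabla c_x(y)|^2.
\end{align*}
The function $J_x$ is analytic and $J_x(x)>0$. It therefore has finitely many zeros on each bounded segment starting at $x$.

At almost every $y$, both $d_A^2$ and $d_B^2$ are differentiable. There the nearest points $x(y)\in A$ and $x_B(y)\in B$ are unique, and the gradients are $2(y-x(y))$ and $2(y-x_B(y))$. So $\nabla f=2(x_B-x)$, and expanding the square gives
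\[
f(y)=(y-x(y))'\nabla f(y)-\tfrac14|\nabla f(y)|^2.
\]
At such $y$, the functions $c$ and $c_{x(y)}$ have the same value and gradient. Since $f$ and $c$ are locally Lipschitz, $\nabla f=\nabla c$ almost everywhere on $\{f=c\}$. Thus $J_{x(y)}(y)=0$ almost everywhere on that set.

If the lemma fails, there is a compact $K\subseteq\{f=c\}$ of positive measure on which $x(y)$ is unique and $J_{x(y)}(y)=0$. Uniqueness makes $x(\cdot)$ continuous on $K$. Also $K\cap A=\emptyset$, because $f=0$ on $A$.

As in the study of parallel sets \citep{Kneser}, move points toward $A$: let $H_sy=(1-s)y+s\,x(y)$ for $y\in K$ and $s\in[0,1/2]$. Nearest points satisfy $(x(y)-x(\tilde y))'(y-\tilde y)\ge0$, so $|H_sy-H_s\tilde y|\ge(1-s)|y-\tilde y|$. Hence $\Leb(H_sK)\ge(1-s)^k\Leb(K)$. Both $K$ and $H_sK$ lie in an $O(s)$-neighborhood of $K$, whose measure tends to $\Leb(K)$. It follows that
\begin{equation}\label{overlap}
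\Leb(K\cap H_sK)\to\Leb(K)>0\quad\text{as }s\to0.
\end{equation}
If $z=H_sy\in K$, then $x(y)$ is a nearest point for $z$, so $x(y)=x(z)$. Thus $y=x(z)+(z-x(z))/(1-s)$ is a zero of $J_{x(z)}$. For fixed $z$, this happens for only finitely many $s$. Fubini's theorem gives $\int_0^{1/2}\Leb(K\cap H_sK)\,ds=0$, which contradicts \eqref{overlap}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
In this proof, $\kappa\in(0,1]$ is a free parameter and $C$ may depend on everything except $\kappa$, $m$, and $t$. Put $s=\varphi*D$, $\sigma=\nu-w\,dm$, and
\[
\chi(m)=\exp\big(-\sqrt{1+\kappa^2|m|^2}\big),\qquad I_\kappa=\int\chi sw\in[0,\infty).
\]
We have $|\partial^j\chi|\le C\kappa^{|j|}\chi$ for $|j|\le a+1$, $\chi(m+z)\le e^{|z|}\chi(m)$, and $\int\chi\,d|\sigma|\le C\kappa^{-a}$. Let $S(m)=\max_{|j|\le a}|\partial^js(m)|$.

Expand $\chi(m+z)$ to order $a$ in $\varphi*(\chi D)(m)=\int\varphi(z)\chi(m+z)D(m+z)\,dz$. Each $z^j\varphi(z)$ is a linear combination of derivatives of $\varphi$ of order at most $|j|$. Therefore
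\[
|\varphi*(\chi D)(m)-\chi(m)s(m)|\le C\chi(m)\big(\kappa S(m)+\kappa^{a+1}\big).
\]
By hypothesis, $\int\varphi*(\chi D)\,d\sigma=\int\chi D\,(\varphi*\sigma)\ge0$ and $\int\chi s\,d\sigma=-I_\kappa$. Hence
\begin{equation}\label{cacc}
I_\kappa\le C\kappa\int\chi S\,d|\sigma|+C\kappa.
\end{equation}

Next we bound $S$ by local integrals of $sw$. Let $N=a+4a^2$. The coefficients of a polynomial $Q$ of degree less than $N$ are bounded by $C\int_{U(0,1)}|Q|v$, uniformly over weights $v$ with $0\le v\le\sup w$ and $\int_{U(0,1)}v\ge c_0$. Indeed, these weights form a weak$^*$ compact set, the polynomials of unit norm form a compact set, and a nonzero polynomial is nonzero almost everywhere.

Fix $m\in E$ and $t\in(0,1]$. Apply this bound to $v(z)=w(m+tz)$ and to the Taylor polynomial of $z\mapsto s(m+tz)$ of degree $N-1$. The Taylor remainder is at most $Ct^N$ on the unit ball, since each derivative of $s$ is bounded. Using $|s|w=sw$, we obtain
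\[
S(m)\le Ct^{-2a}\int_{U(m,1)}sw+Ct^{N-a}.
\]
Take $t=\kappa^{1/(4a)}$, so that $t^{-2a}=\kappa^{-1/2}$ and $t^{N-a}=\kappa^a$. The measure $|\sigma|$ is carried by $E$ and is translation bounded, so
\[
\int\chi(m)\Big(\int_{U(m,1)}sw\Big)\,d|\sigma|(m)\le CI_\kappa.
\]
Now \eqref{cacc} gives $I_\kappa\le C\kappa^{1/2}I_\kappa+C\kappa$. Thus $I_\kappa\to0$ as $\kappa\to0$, and $sw=0$ almost everywhere by Fatou's lemma. The analytic function $s$ vanishes on a set of positive measure, so $s\equiv0$. Hence $D=0$ almost everywhere.
\end{proof}

\subsection{Proofs for Section 4}

Write $\eta=\eta_n$. In Step 3, also set $\cT_n(x,S)=T(y)$. By construction,
\begin{equation}\label{sandwich}
0\le\cT_n-\one_{\cR_n^+}\le(\Psi_n-\one_{\cR_n})+\one\{|LR_n-CV_n|\le\eta\}.
\end{equation}
The first auxiliary lemma handles estimation of the variance.

\begin{lemma}\label{L6}
Let $\delta^\circ\in M_0$, and let $V$ have eigenvalues in $[\lambda,1/\lambda]$. Let $f,c,T$ be the functions obtained with matrix $V$ and origin $\delta^\circ$. They are $C\eta^{-p}$-Lipschitz on $\{|z|\le2/\eta\}$. If $z=\sqrt nV^{-1/2}(x-\delta^\circ)$ lies in this ball and $\ell=\|S-V\|\le\lambda/2$, then
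\[
|LR_n(x,S)-f(z)|+|CV_n(x,S)-\eta-c(z)|+|\cT_n(x,S)-T(z)|\le C\eta^{-p}\ell.
\]
\end{lemma}

\begin{proof}
Let $G=S^{-1/2}V^{1/2}$, so that $\|G-I\|+\|G^{-1}-I\|\le C\ell$. The problem for $S$, marked by tildes, has sets $GA$ and $GB$ and is evaluated at $Gz$.

All four sets contain $0$. Their distances from $y$ are thus at most $|y|$, and their nearest points have norm at most $2|y|$. Hence
\begin{equation}\label{distpert}
|d_{GA}(y)-d_A(y)|+|d_{GB}(y)-d_B(y)|\le C\ell|y|.
\end{equation}
The derivative of $\Lambda_\eta$ is bounded in absolute value by $2d_A$ with respect to $d_A$, and by $2/\eta$ with respect to $t$. Pinsker's inequality, applied to the laws of $G^{-1}(y+Z)$ and $y+Z$, gives $|\varphi*\one_{GB}(y)-\varphi*\one_B(y)|\le C\ell(1+|y|)$. The definition of $\Psi_n$ gives $|\tilde\psi(y)-\psi(y)|\le C\ell(1+|y|)/\eta$.

Consequently, for either statistic, $|\tilde f-f|$ and the function $\Delta$ in Lemma \ref{L1}(b) are at most $C\ell\eta^{-2}(1+|y|^2)$. So
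\[
\|\Delta\|_\chi\le C\ell\eta^{-2}\kappa^{-(k+4)/2}\le C\ell\eta^{-2-p/2}.
\]
On a ball $|y|\le C/\eta$, Lemma \ref{L1}(b) gives $|\varphi*\tilde\nu-\varphi*\nu|\le C\ell\eta^{-k-4-p/2}$. On that ball, therefore,
\[
|\tilde f-f|+|\tilde c-c|+|\tilde T-T|\le C\ell\eta^{-k-6-p/2}.
\]
Since $\varphi*\nu$ is $\varepsilon^{-1}$-Lipschitz, the functions $f,c,T$ are $C\eta^{-k-4}$-Lipschitz there. The result follows from $|Gz-z|\le C\ell/\eta$ and $k+6\le p/2$.
\end{proof}

The same estimates show that $LR_n$, $CV_n$, and $\cT_n$ are continuous, so $\cR_n^+$ is a Borel set. The second auxiliary lemma handles the smoothing of the initial test.

\begin{lemma}\label{L7}
Let $X_n^0=\delta_n+n^{-1/2}V_n^{1/2}Z$, where $V_n$ has eigenvalues in $[\lambda,1/\lambda]$. There are random pairs with $\sqrt n|X_n-X_n^0|+\|S_n-V_n\|\le\eta_n$ such that $(X_n,S_n)\in\cR_n$ whenever $\Psi_n(X_n^0,V_n)>0$. If $\cR_n$ has level $\alpha_0$ at $(\delta_n,V_n)$, then $\limsup_n\E\Psi_n(X_n^0,V_n)\le\alpha_0$.
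\end{lemma}

\begin{proof}
Enumerate a countable dense subset of $\cR_n$. When $\Psi_n(X_n^0,V_n)>0$, let $(X_n,S_n)$ be its first element that satisfies the required inequality. Otherwise let $(X_n,S_n)=(X_n^0,V_n)$. Then $\err_n(X_n,S_n;\delta_n,V_n)\to0$ and $\E\Psi_n(X_n^0,V_n)\le P((X_n,S_n)\in\cR_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $\gamma\in\Gamma_0$, and apply Lemma \ref{L6} with $\delta^\circ=\delta_\gamma$ and $V=V_\gamma$. Let $\zeta:\R^k\to[0,1]$ be 1-Lipschitz, equal to one on $U(0,1/\eta)$, and zero off $U(0,2/\eta)$. The function $g=\zeta T+1-\zeta$ takes values in $[0,1]$ and is $C\eta^{-p}$-Lipschitz. Moreover,
\[
\cT_n(\hat\delta,\hat V)\le g\big(\sqrt nV^{-1/2}(\hat\delta-\delta_\gamma)\big)+C\eta^{-p}\min\{1,\|\hat V-V\|\}.
\]
Take expectations and use \eqref{sandwich} and Assumption \ref{A1}. This gives
\[
P_\gamma(\cR_n^+)\le\Pi(0)+P(|Z|\ge1/\eta)+C\eta^{-p}r_n,
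\]
where $P(|Z|\ge1/\eta)\le2^{k/2}e^{-1/(4\eta^2)}$.

(a) Here $b=0$. Lemma \ref{L2}(a) with $\xi=\alpha$ gives $\Pi(0)\le\alpha$ when $\eta\le1/N(\alpha)$.

(b) Along any sequence $\gamma_n\in\Gamma_0$, Lemma \ref{L7} gives $\limsup_nb(0)\le\alpha$. Lemma \ref{L2}(a) then gives $\limsup_n\Pi(0)\le\alpha+\xi$ for every $\xi\in(0,1)$.

(c) Work in the coordinates for $S=\hat V$. By Lemma \ref{L2}(b), $\nu(U(x,1))\le N(\alpha/2)$ for all $x$. By \eqref{FP}, $\nu(m)>0$ requires $d_A(m)<1$, and hence $|y-m|\ge(d_A(y)-1)_+$. With constants that may now depend on $\alpha$,
\[
\varphi*\nu(y)\le e^{-3(d_A(y)-1)_+^2/8}\int e^{-|y-m|^2/8}\nu(m)\,dm\le Ce^{-d_A(y)^2/4}.
\]
Thus $c\le C+d_A^2/2$, and the test rejects when $d_A^2/2-d_B^2>C+1$. At the data, $d_B=O_p(1)$ because $\delta_{\gamma_n}\in M$, while $d_A\to_p\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
Pass to a subsequence along which $(\one_{\cR_n'}(\hat\delta,\hat V),Y_n)\to_d(I',Y)$, and set $T'(Y)=\E[I'\mid Y]$. Then $\cR_n'$ converges to $T'$.

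Fix $m\in A$, and choose $\delta_n'\in M_0$ with $m_n=\sqrt nV_n^{-1/2}(\delta_n'-\delta_n^\circ)\to m$. Let
\[
\ell_n(y)=\varphi(y-m_n)/\varphi(y-h_n),\qquad w_n=\min\{\ell_n,1/\eta\}.
\]
The function $w_n$ is bounded by $1/\eta$ and is $O(1/\eta)$-Lipschitz. Also
\[
\E(\ell_n-w_n)(h_n+Z)\le\eta^{p+1}\E\ell_n(h_n+Z)^{p+2}=O(\eta^{p+1}).
\]
By Assumption \ref{A1} and \eqref{tuning}, uniformly over 1-Lipschitz $g$ with $|g|\le1$,
\[
\E[w_n(Y_n)g(Y_n-m_n)]=\E g(Z)+O(r_n/\eta+\eta^{p+1})=\E g(Z)+o(\eta^p).
\]
In addition, $\E[w_n(Y_n)\min\{1,\|\hat V-V_n\|\}]\le r_n/\eta=o(\eta^p)$. So $\err_n(\hat\delta,\hat V;\delta_n',V_n)=o(\eta^p)$ under the probability with density $w_n(Y_n)/\E w_n(Y_n)$ relative to $P_{\gamma_n}$.

The nonnegative variables $w_n(Y_n)$ converge in distribution to $\varphi(Y-m)/\varphi(Y-h)$, and their means converge to its mean, which is one. They are therefore uniformly integrable. The rejection probability under the new measure thus tends to $\varphi*T'(m)$, and local validity bounds this limit by $\alpha$.
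\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Construction of the limit.} This part applies to either statistic. Let $\nu_n,f_n,c_n,T_n,\Pi_n,\psi_n,b_n$ be the objects for matrix $V_n$ and origin $\delta_n^\circ$. Put $\xi=(\alpha-\alpha_0)/3$.

Since $1/\eta=o(\sqrt n)$, we may apply Assumption \ref{A3}(a) and Lemma \ref{L7} at points of $M_0$ that nearly maximize $b_n$ over $A_n\cap U(0,2/\eta)$. This shows that $b_n\le\alpha-2\xi$ on that set for large $n$. By Lemma \ref{L2}, for large $n$,
\[
\Pi_n\le\alpha\text{ on }A_n\cap U(0,2/\eta),\qquad\nu_n(U(x,1))\le N(\xi)\text{ for }|x|\le1/\eta.
\]
Pass to a subsequence along which $\nu_n\to\nu$ vaguely and $T_n,\psi_n,\one_{B_n}$ converge weak$^*$ in $L^\infty$ to $T,\psi,w$. Then $\nu(U(x,1))\le N(\xi)$ for all $x$.

The mass of $\nu_n$ outside $U(0,1/\eta)$ contributes at most $\varepsilon^{-1}P(|y+Z|\ge1/\eta)$ to $\varphi*\nu_n(y)$, which tends to zero locally uniformly. So $\varphi*\nu_n\to\varphi*\nu$, $c_n\to c$, and $f_n\to f$ locally uniformly. For the ILR statistic, the limit is $f=\Lambda_0(\cdot,\varphi*w)$. It follows that, almost everywhere,
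\begin{equation}\label{limT}
T=1\text{ on }\{f>c\},\qquad T=\psi\text{ on }\{f<c\}.
\end{equation}

By equicontinuity, $\Pi_n\to\Pi:=\varphi*T$ locally uniformly, so $\Pi\le\alpha$ on $A$. If $m\in\supp\nu$, there are $m_n\to m$ with $\nu_n(m_n)>0$. Then \eqref{FP} gives $\Pi(m)\ge\alpha+d_A(m)$, while the Lipschitz bound gives $\Pi(m)\le\alpha+d_A(m)/2$. Therefore
\begin{equation}\label{slack}
\supp\nu\subseteq A,\qquad\Pi\le\alpha\text{ on }A,\qquad\Pi=\alpha\text{ on }\supp\nu.
\end{equation}

By Lemma \ref{L6} and \eqref{tuning}, the values of $LR_n$, $CV_n$, and $\cT_n$ at $(\hat\delta,\hat V)$ differ from $f_n(Y_n)$, $c_n(Y_n)$, and $T_n(Y_n)$ by $o_p(1)$. This proves (a).

If $g$ is Lipschitz with compact support, then $T_ng$ is $O(\eta^{-p})$-Lipschitz. Hence
\[
\E[\cT_n(\hat\delta,\hat V)g(Y_n)]=\E[(T_ng)(h_n+Z)]+o(1)\to\E[T(Y)g(Y)].
\]
By tightness, the convergence of the left side extends to all bounded continuous $g$. Together with \eqref{sandwich}, this shows that
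\begin{equation}\label{conv}
\cR_n^+\text{ converges to }T\text{ if Assumption \ref{A3}(b) holds and }\Leb\{f=c\}=0.
\end{equation}

(b) Choose $R$ with $P(|Z|\ge R)\le t/2$. On $U(0,R)$ we have $c\le2e^{R^2/2}\,\varphi*\nu$. If $\nu(U(0,L))=0$, the bound $\nu(U(x,1))\le N(\xi)$ makes this less than $t$ once $L=L(k,t,\xi)$ is large. Then \eqref{limT} gives $\Pi(0)\ge P(f(Z)>t)-t/2>\alpha$, which contradicts \eqref{slack}.

(c) The first claim follows from Lemma \ref{L3}, \eqref{conv}, and \eqref{slack}. For the second, take any further subsequence along which $\cR_n'$ converges to a test $T'$ as in Lemma \ref{L5}. If $P_{\gamma_n}(\cR_n^+\setminus\cR_n')\to0$, then $T'\ge T$ almost everywhere. At a point $m\in\supp\nu$ we have $\varphi*(T'-T)(m)\le0$, so $T'=T$ almost everywhere. Hence $P_{\gamma_n}(\cR_n')-P_{\gamma_n}(\cR_n^+)\to0$, and the claim follows.

(d) Take the pairs from Lemma \ref{L7} with $\delta_n=\delta_n^\circ$. By \eqref{distpert}, $LR_n(X_n,S_n)\to f(Z)$ almost surely. The hypothesis on $\cR_n$ gives $P(\psi_n(Z)>0,\ f(Z)<q')\to0$. So $\psi=0$ almost everywhere on $\{f<q'\}$. If $\cR_n=\emptyset$, this holds for any $q'>q$. By \eqref{limT},
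\begin{equation}\label{bracket}
\one\{f>c\}\le T\le\one\{f\ge\min(c,q')\}\quad\text{a.e.}
\end{equation}

Let $a=\dim A$, and write $y=(x,x^\perp)\in A\times A^\perp$. Since $B+A=B$, the function $f$ depends only on $x^\perp$. Since $\nu$ is carried by $A$,
\[
c(y)=2\log\big(1+(2\pi)^{-(k-a)/2}\,\varphi_a*\nu(x)\big)
\]
depends only on $x$, where $\varphi_a$ is the standard normal density on $A$. Let $w_0=(2\pi)^{(k-a)/2}(e^{q/2}-1)>0$. Then $c-q$ has the sign of $\varphi_a*\nu-w_0$.

Define $D(x)=\alpha-\E T(x,Z^\perp)$. By \eqref{bracket} and the uniqueness of $q$, almost everywhere $D>0$ where $c>q$ and $D<0$ where $c<q$. By \eqref{slack}, $\varphi_a*D=\alpha-\Pi$ is nonnegative on $A$ and zero on $\supp\nu$.

If $a\ge1$, Lemma \ref{L4} with $E=A$ and constant weight $w_0$ gives $D=0$ almost everywhere. So $c=q$ almost everywhere, and then everywhere by continuity. If $a=0$, then $D\ge0$ forces $c\ge q>0$. Thus $\nu\ne0$, so $D=0$ and $c=q$.
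\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Use the limit constructed in the proof of Theorem \ref{T2}, with $\psi=0$. The function $w$ vanishes almost everywhere off $B$, because $B_n$ eventually misses each compact set disjoint from $B$. For $m\in B$, choose $m_n\in B_n$ with $m_n\to m$. Assumption \ref{A4}(a) and a change of variables give $\Leb(B_n\cap U(m_n,t))\ge c_0\lambda^kt^k$ for $t\le1$ and large $n$. Hence
\begin{equation}\label{thick}
\int_{U(m,t)}w\ge c_0\lambda^kt^k,\qquad m\in B,\quad 0<t\le1.
\end{equation}
The measure $\nu$ is carried by the Lebesgue null set $A$, so it differs from $w\,dm$. The analytic function $\varphi*w-\varphi*\nu$ is therefore nonzero almost everywhere, and it has the sign of $f-c$. By \eqref{limT} and \eqref{conv}, $\cR_n^+$ converges to
\[
T=\one\{\varphi*w>\varphi*\nu\}.
\]

(a) If $\nu=0$, then $T=1$, which contradicts \eqref{slack}. So $\supp\nu$ is nonempty, and \eqref{slack} gives the claim.

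(b) Put $D=T'-T$. The form of $T$ gives $D\cdot(\varphi*\nu-\varphi*w)\ge0$. By \eqref{thick} and Assumption \ref{A4}(b), $B\setminus A$ is dense in $B$, so $\varphi*D\ge0$ on $B$. By \eqref{slack}, $\varphi*D\le0$ on $\supp\nu$, so it vanishes there. Lemma \ref{L4} with $E=B$ gives $D=0$ almost everywhere.

(c) Here $w=1$, so $f=2\log(1+e^{d_A^2/2})$ depends only on $x^\perp$ and is strictly increasing in $d_A^2$. The argument for Theorem \ref{T2}(d), from \eqref{bracket} onward, shows that $c$ equals the $1-\alpha$ quantile of $f(Z)$. Since $d_A(Z)^2\sim\chi^2_{k-\dim A}$, the claim follows.
\end{proof}

\end{document}
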